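# The Walk from 2-Norm SVM to 1-Norm SVM Passes Through an Optimal Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

*Repeatedly re-weighting the features of a 2-norm SVM is a way to approach the 1-norm SVM. Kujala, Aho, and Elomaa observed that the early iterates can be more accurate than both of these classifiers. We prove this for Gaussian classes in high dimension, and show that the gap can be as large as possible. The main result identifies the iterates: the $k$-th one is close to the signed $k$-th power of the vector of feature–label correlations. This holds for soft and hard margins, for every trade-off parameter, and for $k$ growing with the dimension, although all iterations use the same examples. With $s$ equally relevant features out of $d$, the $k$-th iterate learns from order $s(d/s)^{1/k}$ examples, and we find its limiting learning curve. When the relevant features are rare and weak, there is a region where both the 2-norm SVM and the 1-norm SVM have error tending to $1/2$, while an intermediate iterate has error tending to zero. That iterate attains the information-theoretic boundary of classification. Its index can be computed from the data before any SVM is trained.*

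## 1 Introduction

A linear classifier is commonly learned by minimizing a regularizer plus a training error. Given examples $\{x_i,y_i\}_{i=1}^n\subset\mathbb R^d\times\{-1,1\}$, the error of a weight vector $u$ is

$$E(u)=\sum_{i=1}^n \ell(y_i\,u\cdot x_i).$$

For the support vector machine (SVM) the loss is $\ell(m)=C\max(0,1-m)$. The 2-norm SVM minimizes $\frac12\|u\|^2+E(u)$, and the 1-norm SVM minimizes $\|u\|_1+E(u)$. The former is rotationally invariant, so it can need order $d$ examples even when only one feature is relevant [16].

Kujala, Aho, and Elomaa [13] studied a *re-weighting algorithm* (RW) that leads from the first problem toward the second. Starting from the all-ones vector $u^{(0)}$, it computes

$$u^{(t)}=\arg\min_u\ \frac12\sum_{j=1}^d\frac{u_j^2}{|u_j^{(t-1)}|}+E(u).\tag{1}$$

A coordinate that becomes zero stays zero. Each step is a 2-norm SVM on rescaled features, and $u^{(1)}$ is the ordinary 2-norm SVM.

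Their theorems concern the decrease of the 1-norm objective, but their most striking finding concerns accuracy. One re-weighting often gave most of the gain, and the best classifier lay strictly inside the walk. On the `DLBCL` gene expression data the accuracy was 68.6% for the 2-norm SVM, 91.4% for $u^{(2)}$, 93.5% for $u^{(5)}$, and 85.3% for the 1-norm SVM. A convergence theorem cannot explain this. They also left open how to choose the number of iterations, other than by cross-validation.

We make three contributions. First, we determine the iterates. Let $\zeta_j$ be the empirical correlation between feature $j$ and the label. As long as the weight is shared by many more than $n$ features, $u_j^{(k)}$ is nearly proportional to $\operatorname{sign}(\zeta_j)|\zeta_j|^k$, whatever the loss and $C$ are. Earlier statistical analyses of re-weighting [12, 21] use the squared loss, a bounded number of iterations, and fresh examples in each iteration. We need none of these restrictions.

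Second, we quantify the value of each iteration. In the synthetic model of [13], with $s$ relevant features, the error of $u^{(k)}$ passes from $1/2$ to the Bayes error at the scale $n=s(d/s)^{1/k}$. A single re-weighting therefore lowers the required sample size from order $d$ to order $\sqrt{sd}$.

Third, we show that the middle of the walk can be statistically optimal while both ends are useless. This happens in the model of rare and weak features, which was introduced to describe data such as gene expression [4]. We also give a stopping rule that finds the optimal iterate without knowing the parameters of the model.

Section 2 describes the models. Section 3 gives the stopping rule and the theorem on the iterates, and Section 4 derives its statistical consequences. Section 5 discusses related work and limitations, and Section 6 concludes. All proofs are in Appendix A.

## 2 Theoretical Background

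We assume that the vectors $y_ix_i$ are independent with law $N(\mu,\Sigma)$, where $\Sigma$ has unit diagonal. Except in Theorem 1, we take $\Sigma=I$. The test error of $u$ is then

$$\operatorname{err}(u)=\Phi(-\operatorname{sep}(u)),\qquad \operatorname{sep}(u)=\mu\cdot u/\|u\|,$$

where $\Phi$ is the standard normal distribution function and $\operatorname{sep}(0)=0$. Unmarked norms are Euclidean or spectral norms, and logarithms are natural. Limits are taken as $d\to\infty$, and limits of random quantities are in probability. A classifier *succeeds* if its error tends to $0$, and *fails* if its error tends to $1/2$. We always assume $d\ge3$ and $n\ge\log d$.

The *score* of feature $j$ is $\zeta_j=n^{-1/2}\sum_i y_ix_{ij}$. We write

$$\Lambda_p=\sum_{j=1}^d|\zeta_j|^p,\qquad \zeta^{[t]}_j=\operatorname{sign}(\zeta_j)|\zeta_j|^t,\qquad \omega_j=\max(1,|\zeta_j|),$$

with $\Lambda_0=d$.

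The *rare/weak model* [4] has fixed parameters $0<\beta<1$, $r>0$, and $0\le\theta<1$. The sample size is $n=d^{\theta+o(1)}$. Each feature is relevant with probability $d^{-\beta}$, independently of the others. A relevant feature has $\mu_j=\tau/\sqrt n$, where $\tau=\sqrt{2r\log d}$. The other features have $\mu_j=0$.

Two curves matter in this model:

$$r_1(\beta)=\bigl(1-\sqrt{1-\beta}\bigr)^2,\qquad
r^\star(\beta)=\begin{cases}0,&\beta\le1/2,\\ \beta-1/2,&1/2<\beta<3/4,\\ r_1(\beta),&\beta\ge3/4.\end{cases}$$

Below $r_1$ no relevant feature stands out, since even the largest scores belong to irrelevant features. For $\theta=0$, the curve $r^\star$ is the boundary of classification. Below it, every trained classifier has expected error at least $1/2-o(1)$. Above it, suitably thresholding the scores succeeds [4, 10, 11]. We use these facts only to interpret our results.

## 3 The Iterates of the Re-Weighting Algorithm

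We call a loss *admissible* in two cases:

- It is a convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell(m)<\ell(0)$ for some $m>0$.
- It is the hard margin: $\ell(m)=0$ for $m\ge1$ and $\ell(m)=\infty$ otherwise.

The parameter $C$ is part of the loss. The hinge, squared hinge, and logistic losses are admissible for every $C>0$.

Algorithm 1 is iteration (1) together with a rule for the number of steps. The symbol $\otimes$ denotes the element-wise product.

**Algorithm 1** Re-weighting with a stopping rule

1. For $1\le k\le\log d$, compute $T_k=(\Lambda_{k+1}-k\Lambda_{k-1})/\sqrt{n\Lambda_{2k}}$.
2. Let $\hat k$ maximize $T_k$, and set $u^{(0)}$ to all ones.
3. For $t=1,\dots,\hat k$, solve the 2-norm SVM on the examples $x_i\otimes\sqrt{|u^{(t-1)}|}$. Multiply its solution element-wise by $\sqrt{|u^{(t-1)}|}$ to obtain $u^{(t)}$.
4. Return $u^{(\hat k)}$.

### 3.1 Intuition

Suppose that all examples receive the same dual coefficient. Then each iteration multiplies the weight of feature $j$ by a constant times $|\zeta_j|$, so $u^{(k)}$ is proportional to $\zeta^{[k]}$. This direction maximizes the average margin over the unit ball of the $(1+1/k)$-norm. In this sense the walk visits the norms $2,\frac32,\frac43,\dots$ in turn.

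For the hinge loss with a tiny $C$, the dual coefficients are indeed equal. In general they are not, and every iteration inherits the deviations of all earlier ones. An analysis that loses a constant factor per iteration would lose a power of $d$ over $\log d$ iterations.

Two observations avoid this loss. To first order, the deviations affect the iterate only through their *sum*. Moreover, convexity of the loss prevents a new SVM solution from enlarging that sum, apart from a small additive term. The errors therefore accumulate additively.

### 3.2 Theory

Define

$$\eta_k=\|\Sigma\|\,\frac{n\,\|\zeta\|_\infty^{k-1}}{\Lambda_{k-1}},\qquad \rho_k=\frac{\Lambda_{k+1}}{\Lambda_{k-1}}.$$

For $\Sigma=I$, the quantity $\eta_k$ is $n$ times the largest share that one feature has of the weights $|\zeta_j|^{k-1}$. A 1-norm SVM uses at most $n$ features, so a small $\eta_k$ means that the walk is still far from its destination. The following theorem makes no assumption on $\mu$.

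**Theorem 1.** *There is an absolute constant $K$ with the following property. Condition on a score vector $\zeta$ in which at least a quarter of the entries have absolute value at least one. Let $k\ge1$, let $\kappa$ be as specified below, and suppose that*

$$\delta:=Kk\sqrt{\kappa\rho_k\eta_k}\ \le\ \frac1{Kk^3}.\tag{2}$$

*Then, with probability at least $1-d^{-2}$, the first $k$ iterates exist and there are scalars $\pi_t>0$ such that*

$$\bigl|u_j^{(t)}/\pi_t-\zeta_j^{[t]}\bigr|\le2k\delta\,\omega_j^t\qquad\text{for all }t\le k,\ j\le d.\tag{3}$$

*This holds*

*(a) with $\kappa=n$, simultaneously for all admissible losses;*

*(b) with $\kappa=\log d$, for any one admissible loss, provided that $\Sigma=I$.*

Since $\sum_j\omega_j^{2t}\le d+\Lambda_{2t}\le5\Lambda_{2t}$, inequality (3) implies

$$\|u^{(t)}/\pi_t-\zeta^{[t]}\|\le5k\delta\,\|\zeta^{[t]}\|.\tag{4}$$

For $\Sigma=I$ the assumption on a quarter of the scores holds with probability tending to one. Indeed, the scores are independent given $\mu$, and each has absolute value at least one with probability above $0.31$.

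## 4 Statistical Behavior of Re-Weighting

### 4.1 The Number of Examples

We begin with the synthetic model of [13], in which a fixed distance between the classes is divided equally among $s$ features.

**Theorem 2.** *Fix $k\ge2$, $\nu>0$, and $\beta>0$. Let $\mu$ have $s\le d^{1-\beta}$ nonzero entries, each equal to $\pm\nu/\sqrt s$. Suppose that*

$$\frac{n\nu^2}{s\,(d/s)^{1/k}}\to x\in[0,\infty).$$

*Then, for any sequence of admissible losses,*

$$\operatorname{err}(u^{(k)})\to\Phi\left(-\nu\sqrt{\frac{x^k}{x^k+(2k-1)!!}}\right).$$

Here $(2k-1)!!=1\cdot3\cdots(2k-1)$. The limit is $1/2$ at $x=0$ and approaches the Bayes error $\Phi(-\nu)$ as $x\to\infty$. Thus any fixed error level between these values is first reached at a sample size of order $s(d/s)^{1/k}$. No choice of $C$ changes even the constant.

### 4.2 Accuracy Along the Walk

We next consider the rare/weak model when no relevant feature stands out. For $0\le c\le1$, define

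$$\begin{aligned}
\phi(c)&=1-c+c\log c,\qquad \phi(0)=1,\\
x_c&=\min\Bigl\{\tfrac12\bigl(\sqrt r+\sqrt{r+2c}\bigr),\ \sqrt r+\sqrt{1-\beta}\Bigr\},\\
\Gamma(c)&=1-\beta-\tfrac\theta2-(x_c-\sqrt r)^2+c\log x_c-\tfrac12\phi(c).
\end{aligned}$$

**Theorem 3.** *In the rare/weak model, let $\beta<3/4$ and $r\le r_1(\beta)$. Put $G=r+(1-\theta)/2-\beta$.*

*(i) If $1\le k\le\log d$, $k/\log d\to c$, and $\phi(c/2)>\theta$, then*

$$\operatorname{sep}(u^{(k)})=d^{\Gamma(c)+o(1)}.$$

*Moreover, $\Gamma(0)=G-r$, $\Gamma(4r)=G$, and $\Gamma(c)<G$ for $c\ne4r$.*

*(ii) If $G>0$, then Algorithm 1 satisfies $\hat k/\log d\to4r$ and $\operatorname{sep}(u^{(\hat k)})=d^{G+o(1)}$.*

*(iii) Every weight vector $u$ computed from the training set satisfies $|\operatorname{sep}(u)|\le d^{G+o(1)}$.*

*(iv) If $r<r_1(\beta)$, then the 1-norm SVM fails, even if its loss and $C$ are chosen using the training set.*

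*Parts (i) and (ii) hold simultaneously over any prescribed family of at most $d$ admissible losses. For $\theta=0$ they hold simultaneously over all admissible losses.*

The best place to stop is thus $k\approx4r\log d=2\tau^2$. There the RW algorithm has the largest separation exponent that any linear classifier can have. Part (iii) follows the known impossibility arguments [10, 11], and we include its short proof for completeness.

In particular, consider the region

$$\beta>\frac{1-\theta}2,\qquad \beta-\frac{1-\theta}2<r<r_1(\beta),\qquad\beta<\frac34.\tag{5}$$

It is nonempty for every $0\le\theta<1$. Here $G-r<0<G$. Hence the 2-norm SVM and the 1-norm SVM both fail, while Algorithm 1 has error $\exp(-d^{2G+o(1)})$. Cross-validating $C$ over a grid does not rescue either end, and the intermediate iterate needs no tuning of $C$.

### 4.3 The Effects of Rarity and Strength

Above $r_1$ some relevant features stand out, and the destination of the walk becomes useful.

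**Theorem 4.** *In the rare/weak model with $\theta=0$ and $r>r_1(\beta)$, the hard-margin 1-norm SVM succeeds.*

Together with Theorem 3(iv), this shows that $r_1$ is the exact threshold of the 1-norm SVM when $\theta=0$. If $r^\star(\beta)<r\le r_1(\beta)$, then $\beta<3/4$ and $G>0$, so Theorem 3(ii) applies. The two theorems therefore cover everything above the boundary of classification.

**Corollary 5.** *Let $\theta=0$ and $r>r^\star(\beta)$. If $r\le r_1(\beta)$, then Algorithm 1 succeeds. Otherwise the hard-margin 1-norm SVM succeeds.*

Table 1 summarizes the outcome. The three pieces of the curve $r^\star$ are attained by the beginning, the middle, and the destination of the walk, respectively.

**Table 1. Success and failure for $\theta=0$. A dash means that we make no claim.**

| REGION | 2-NORM SVM | ALGORITHM 1 | 1-NORM SVM |
|---|---|---|---|
| $\beta<\frac12$, $r<r_1$ | succeeds | succeeds | fails |
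| $\frac12<\beta<\frac34$, $\beta-\frac12<r<r_1$ | fails | succeeds | fails |
| $r>r_1$ | – | – | succeeds (hard margin) |

## 5 Related Work and Discussion

### 5.1 Related Methods

The use of weighted 2-norms to represent the 1-norm goes back at least to Grandvalet [8] and Figueiredo [7]. Most later theory concerns optimization. For example, Ene and Vladu [6] bound the number of re-weightings that a modified algorithm needs to approximate the optimal objective value. In region (5), reaching that optimum destroys the accuracy.

The closest statistical results are those of Kaushik, Romberg, and Muthukumar [12] and of Zhu et al. [21]. The former give exact asymptotics for each fixed iterate of re-weighted least squares when $n$ is proportional to $d$. They use a fresh batch in each iteration and pose the reuse of data as an open direction. The latter analyze a safeguarded re-weighting of kernel ridge regression, also with fresh batches. They show that it learns suitable sparse functions from an arbitrarily small power of $d$ examples in a constant number of rounds. Theorem 2 gives an exact trade-off between rounds and examples for the unmodified algorithm on a single training set.

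Cui and Lu [2] allow reuse of data in a two-stage procedure, with $n$ proportional to $d$, where the first predictions enter the second loss. Cheng et al. [1] study the trajectories of the related linear recursive feature machines.

For $k=1$, Theorem 1 reflects the familiar simplification of the SVM in high dimension [9, 19]. Donhauser et al. [3] show that hard-margin classifiers for fixed norms between one and two can achieve fast rates under noise. Stojanovic et al. [18] give tight bounds for the hard-margin 1-norm SVM in a different data model. Our comparison concerns the RW iterates themselves and allows both ends to tune their regularization.

The boundary $r^\star$ and its attainment by thresholding are due to Donoho and Jin [4], Jin [11], and Ingster, Pouet, and Tsybakov [10]. Our statistic $T_k$ plays the role of the higher criticism objective of [4]. Its numerator comes from Stein's identity [17]. Sums of powered scores have also been used as test statistics [20]. The proof of Theorem 1(b) uses the leave-one-out method, as developed for regression in [5] and for iterative algorithms in [15].

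### 5.2 Discussion on Scope

The rise and fall in Theorem 3 matches the pattern of the gene expression experiments in [13]. The results are nevertheless about Gaussian models without a bias term, and Theorems 2–4 assume independent features. They do not predict numerical accuracies on those data sets.

Theorem 1 stops applying when the weight concentrates on about $n$ features. We therefore do not describe the final approach to the 1-norm SVM, or sample sizes far above the scale of Theorem 2. For $\theta>0$, our rare/weak results cover only $r\le r_1(\beta)$.

## 6 Conclusion

For Gaussian classes in high dimension, the $k$-th re-weighting iterate raises the feature scores to the $k$-th power. This gives the learning curve of every fixed iterate and explains why the first re-weighting helps so much. It also shows that the intermediate iterates have value of their own. They attain a part of the optimal classification boundary that neither the 2-norm SVM nor the 1-norm SVM can reach.

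## References

[1] A. Cheng, B. T. Kiani, Y. M. Lu, and A. Radhakrishnan. Exact dynamics and finite-sample trajectory recovery of linear recursive feature machines. arXiv:2610.09196, 2026.

[2] H. Cui and Y. M. Lu. Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031, 2026.

[3] K. Donhauser, N. Ruggeri, S. Stojanovic, and F. Yang. Fast rates for noisy interpolation require rethinking the effects of inductive bias. arXiv:2203.03597, 2022.

[4] D. Donoho and J. Jin. Feature selection by higher criticism thresholding: optimal phase diagram. arXiv:0812.2263, 2008.

[5] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 110, 2013.

[6] A. Ene and A. Vladu. Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares. arXiv:1902.06391, 2019.

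[7] M. A. T. Figueiredo. Adaptive sparseness for supervised learning. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25:1150–1159, 2003.

[8] Y. Grandvalet. Least absolute shrinkage is equivalent to quadratic penalization. In *Perspectives in Neural Computing*, pages 201–206. Springer, 1998.

[9] P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society, Series B*, 67, 2005.

[10] Y. I. Ingster, C. Pouet, and A. B. Tsybakov. Sparse classification boundaries. arXiv:0903.4807, 2009.

[11] J. Jin. Impossibility of successful classification when useful features are rare and weak. *PNAS*, 106, 2009.

[12] C. Kaushik, J. Romberg, and V. Muthukumar. Precise asymptotics of reweighted least-squares algorithms for linear diagonal networks. arXiv:2406.02769, 2024.

[13] J. Kujala, T. Aho, and T. Elomaa. A walk from 2-norm SVM to 1-norm SVM. In *IEEE International Conference on Data Mining*, 2009.

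[14] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[15] C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 20, 2020.

[16] A. Y. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. In *International Conference on Machine Learning*, 2004.

[17] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

[18] S. Stojanovic, K. Donhauser, and F. Yang. Tight bounds for maximum $\ell_1$-margin classifiers. arXiv:2212.03783, 2022.

[19] K. Wang and C. Thrampoulidis. Binary classification of Gaussian mixtures: abundance of support vectors, benign overfitting and regularization. arXiv:2011.09148, 2020.

[20] G. Xu, L. Lin, P. Wei, and W. Pan. An adaptive two-sample test for high-dimensional means. *Biometrika*, 103, 2016.

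[21] L. Zhu, D. Davis, D. Drusvyatskiy, and M. Fazel. Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277, 2025.

## A Proofs

### A.1 Proof of Theorem 1

We construct an auxiliary iteration that is nearly linear everywhere, prove that it is stable, and then show that it coincides with the RW algorithm.

Let $Z$ be the $n\times d$ matrix with rows $y_ix_i$. Put $q=\mathbf1/\sqrt n$, $P=I-qq^T$, and $W=PZ$. Then $Z=q\zeta^T+W$, and $W$ is independent of $\zeta$. Denote the columns of $Z$ and $W$ by $z_j$ and $w_j$.

Let $\mathcal L(m)=\sum_i\ell(m_i)$. A vector $u$ is the unique solution of (1) if some $\alpha\in\mathbb R^n$ satisfies

$$u=|u^{(t-1)}|\otimes Z^T\alpha,\qquad-\alpha\in\partial\mathcal L(Zu).\tag{6}$$

The assumption on $\zeta$ gives $\Lambda_p\ge d/4$ for all $p\ge0$. By the Cauchy–Schwarz inequality, $\rho_t$ is nondecreasing, and $\rho_1\ge1/4$. The sequence $\eta_t$ is also nondecreasing, because $\Lambda_t\le\|\zeta\|_\infty\Lambda_{t-1}$. Write $\rho=\rho_k$ and $\eta=\eta_k$.

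The constants $K_0,K_1$ below are absolute, and $K$ is chosen sufficiently large in terms of them. From (2) we have $\sqrt\eta\le2\delta/(Kk)$. Since $\eta\ge1/d$, condition (2) also forces $k\le d$.

**Step 1. Concentration.** Define

$$A_t=\operatorname{diag}(|\zeta_j|^{t-1}),\qquad M_t=\Lambda_{t+1}qq^T+\Lambda_{t-1}P.$$

For a suitable $K_0\ge1$, with probability at least $1-d^{-3}$, all $t\le k$ and $j\le d$ satisfy

$$\|WA_tW^T-\Lambda_{t-1}P\|\le K_0\sqrt\eta\,\Lambda_{t-1},\qquad
\|W\zeta^{[t]}\|\le K_0\sqrt{\eta\Lambda_{t-1}\Lambda_{t+1}},\tag{7}$$

$$\|w_j\|\le K_0\sqrt n.\tag{8}$$

To see the first bound, fix a unit vector $x\perp q$. Then $W^Tx\sim N(0,\Sigma)$, so $x^TWA_tW^Tx$ is a weighted sum of independent $\chi^2_1$ variables. The weights sum to $\Lambda_{t-1}$, and each is at most $\eta\Lambda_{t-1}/n$. Bernstein's inequality bounds the deviation from the mean by $O(\sqrt\eta\Lambda_{t-1})$, except with probability $2e^{-10n}$. A $1/4$-net of at most $9^n$ points gives the bound on the spectral norm.

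For the other two bounds, note that $w_j\sim N(0,P)$ and $W\zeta^{[t]}\sim N(0,aP)$, where

$$a\le\|\Sigma\|\Lambda_{2t}\le\|\Sigma\|\,\|\zeta\|_\infty^{t-1}\Lambda_{t+1}\le\eta\Lambda_{t-1}\Lambda_{t+1}/n.$$

The same tail bound applies to their squared norms. A union bound, with $n\ge\log d$, proves the claim.

Call a matrix $W$ with $q^TW=0$ *good* if it satisfies (7) with $K_1=2K_0+K_0^2$ in place of $K_0$. Under (7) and (8), the matrix $W$ is good, and it stays good when any one column is replaced by zero. Indeed, that replacement changes the two left sides of (7) by at most $K_0^2\eta\Lambda_{t-1}$ and $K_0\sqrt{\eta\Lambda_{t-1}\Lambda_{t+1}}$.

For a good $W$ and $Z=q\zeta^T+W$, we have

$$ZA_tZ^T-M_t=q(W\zeta^{[t]})^T+(W\zeta^{[t]})q^T+(WA_tW^T-\Lambda_{t-1}P).$$

Multiplying on both sides by $M_t^{-1/2}$ gives a matrix of norm at most $3K_1\sqrt\eta\le\delta$. Hence $\pm(ZA_tZ^T-M_t)\preceq\delta M_t$.

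Now let $D$ be any diagonal matrix with

$$\bigl|D_{jj}-|\zeta_j|^{t-1}\bigr|\le2k\delta\,\omega_j^{t-1}\quad\text{for all }j.\tag{9}$$

Then $\pm(D-A_t)\preceq2k\delta(A_1+A_t)$. Also $M_1\preceq5M_t$, since $d\le4\Lambda_{t-1}$ and $\Lambda_2\le d+\Lambda_{t+1}\le5\Lambda_{t+1}$. Consequently,

$$\pm(ZDZ^T-M_t)\preceq\varepsilon M_t,\qquad\varepsilon:=25k\delta\le\frac1{8k^2}.\tag{10}$$

**Step 2. Extending the product.** For $\gamma\in\mathbb R^t$ in the cube $[-\delta\omega_j,\delta\omega_j]^t$, set

$$f_{t,j}(\gamma)=(\zeta_j+\gamma_t)\prod_{l<t}|\zeta_j+\gamma_l|.$$

We claim that its slope in each variable differs from $|\zeta_j|^{t-1}$ by at most $2k\delta\omega_j^{t-1}$. For $t=1$ the slope is exactly one, so let $t\ge2$.

If $|\zeta_j|>\delta$, then all the numbers $\zeta_j+\gamma_l$ have the sign of $\zeta_j$. Each slope is the product of the absolute values of the other $t-1$ factors. It differs from $|\zeta_j|^{t-1}$ by at most $((1+\delta)^{t-1}-1)\omega_j^{t-1}\le2k\delta\omega_j^{t-1}$.

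If $|\zeta_j|\le\delta$, then each slope has absolute value at most $(2\delta)^{t-1}\le2\delta$. The difference is at most $3\delta\le2k\delta$, which proves the claim.

Extend $f_{t,j}$ to $\mathbb R^t$ by the formula

$$f_{t,j}(\bar\gamma)+|\zeta_j|^{t-1}\sum_{l\le t}(\gamma_l-\bar\gamma_l),$$

where $\bar\gamma$ is the projection of $\gamma$ onto the cube. The slope bound now holds everywhere. Let $F_t:(\mathbb R^d)^t\to\mathbb R^d$ apply these functions coordinate-wise. Then $F_t(0)=\zeta^{[t]}$. Changing one argument at a time gives

$$F_t(\gamma_1,\dots,\gamma_t)-F_t(\gamma'_1,\dots,\gamma'_t)=\sum_{l\le t}D_{t,l}(\gamma_l-\gamma'_l),\tag{11}$$

for diagonal matrices $D_{t,l}$ that satisfy (9).

**Step 3. The auxiliary iteration.** Put $\pi_0=1$. Given $\pi_{t-1}>0$, let $m_t$ minimize $m^2/(2\pi_{t-1}\Lambda_{t+1})+\ell(m)$. Admissibility gives $m_t>0$. Set

$$\sigma_t=\frac{\sqrt n\,m_t}{\pi_{t-1}\Lambda_{t+1}},\qquad\pi_t=\sigma_t\pi_{t-1}.$$

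These positive numbers depend only on $\zeta$ and $\ell$. The optimality condition for $m_t$ reads

$$-\sigma_tq\in\partial\mathcal L(\pi_t\Lambda_{t+1}q).\tag{12}$$

For a good $W$, define $h_1,\dots,h_k\in\mathbb R^n$ successively by

$$-\sigma_t(q+h_t)\in\partial\mathcal L(\pi_tZv_t),\qquad v_t=F_t(Z^Th_1,\dots,Z^Th_t).\tag{13}$$

There is exactly one solution at each step. Indeed, coordinate $j$ of $v_t$ depends on $h_t$ only through $z_j\cdot h_t$. Hence $h_t\mapsto Zv_t$ is the gradient of a function $\Psi$, which is strongly convex by (10) and (11). Relation (13) is the optimality condition for minimizing

$$\pi_t\Psi(h)+\sigma_t^{-1}\mathcal L^*(-\sigma_t(q+h)),$$

where $\mathcal L^*$ is the convex conjugate of $\mathcal L$.

It suffices to prove that

$$|z_j\cdot h_t|\le\delta\omega_j\qquad\text{for all }j\le d,\ t\le k.\tag{14}$$

Under (14) the extension is never used, so $v_t=|v_{t-1}|\otimes Z^T(q+h_t)$, with $v_0=\mathbf1$. By induction, (6) holds with $\alpha=\sigma_t(q+h_t)$, and thus $u^{(t)}=\pi_tv_t$. Moreover,

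$$|v_{t,j}-\zeta_j^{[t]}|\le((1+\delta)^t-1)\,\omega_j^t\le2k\delta\,\omega_j^t,$$

which is (3).

**Step 4. Stability.** Define the norms

$$\|h\|_{(t)}^2=\frac{h^TM_th}{\Lambda_{t+1}}=(q\cdot h)^2+\frac{\|Ph\|^2}{\rho_t}.$$

They are nonincreasing in $t$. For $t\le k$ they satisfy

$$\|h\|\le2\sqrt\rho\,\|h\|_{(t)},\qquad\|M_t^{-1}h\|_{(t)}\le4\|h\|/\Lambda_{t-1}.\tag{15}$$

**Lemma 6.** *Let $W$ be good, and let the matrices $D_{t,l}$ satisfy (9). Suppose that vectors $\Delta_t,b_t\in\mathbb R^n$ satisfy*

$$\Delta_t\cdot\Bigl(\sum_{l\le t}ZD_{t,l}Z^T\Delta_l+b_t\Bigr)\le0\qquad\text{for all }t\le k.$$

*Then $\|\Delta_t\|\le16k\sqrt\rho\,b$ for all $t\le k$, where $b=\max_t\|M_t^{-1}b_t\|_{(t)}$.*

*Proof.* Put $Y_t=\sum_{l\le t}\Delta_l$, $Y_0=0$, and $y=\max_t\|Y_t\|_{(t)}$. Then $\|\Delta_l\|_{(t)}\le2y$ for $l\le t$. Write the vector in parentheses as $M_t(Y_t+g_t)$. By (10),

$$\|g_t\|_{(t)}\le2k\varepsilon y+b.$$

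The hypothesis says that $(Y_t-Y_{t-1})^TM_t(Y_t+g_t)\le0$. The Cauchy–Schwarz inequality then gives $\|Y_t+g_t\|_{(t)}\le\|Y_{t-1}+g_t\|_{(t)}$. Therefore

$$\|Y_t\|_{(t)}\le\|Y_{t-1}\|_{(t)}+2\|g_t\|_{(t)}.$$

Since the norms are nonincreasing, summing yields $y\le4k^2\varepsilon y+2kb\le y/2+2kb$. Thus $y\le4kb$, and (15) finishes the proof. □

**Step 5. Proof of (a).** Apply the monotonicity of $\partial\mathcal L$ to (12) and (13). This gives $h_t\cdot(Zv_t-\Lambda_{t+1}q)\le0$. By (11),

$$Zv_t-\Lambda_{t+1}q=\sum_{l\le t}ZD_{t,l}Z^Th_l+W\zeta^{[t]}.$$

Since $W\zeta^{[t]}\perp q$, we have

$$\|M_t^{-1}W\zeta^{[t]}\|_{(t)}=\frac{\|W\zeta^{[t]}\|}{\sqrt{\Lambda_{t-1}\Lambda_{t+1}}}\le K_1\sqrt\eta.$$

Lemma 6 shows that, for every good $W$ and every admissible loss,

$$\|h_t\|\le H:=16K_1k\sqrt{\rho\eta}=\frac{16K_1\delta}{K\sqrt\kappa}.\tag{16}$$

By (8), $|z_j\cdot h_t|\le(\omega_j+K_0\sqrt n)H$. For $\kappa=n$ and large $K$, this proves (14). The events (7) and (8) do not involve the loss, so (a) follows.

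**Step 6. Proof of (b).** Now $\Sigma=I$, so the columns of $W$ are independent. Fix the loss and a feature $j$. Replace $w_j$ by zero, and denote the resulting objects by $W',Z',h'_t,v'_t$. If $W'$ is not good, set $h'_t=0$.

The vector $h'_t$ is independent of $w_j$, and $\|h_t'\|\le H$. A Gaussian tail bound and a union bound over $j$ and $t$ give

$$|w_j\cdot h'_t|\le4H\sqrt{\log d}\le\delta/3\tag{17}$$

for all $j$ and $t$, except with probability $2d^{-6}$. We work on the event that (7), (8), and (17) hold. It has probability at least $1-d^{-2}$, and on it both $W$ and $W'$ are good.

Put $\Delta_t=h_t-h'_t$. Monotonicity gives $\Delta_t\cdot(Zv_t-Z'v'_t)\le0$. With $e_j$ the $j$-th coordinate vector, we have

$$Zv_t-Z'v'_t=Z(v_t-v'_t)+v'_{t,j}w_j,\qquad Z^Th_l-Z'^Th'_l=Z^T\Delta_l+(w_j\cdot h'_l)e_j.$$

By (11), Lemma 6 applies with

$$b_t=v'_{t,j}w_j+z_j\sum_{l\le t}(D_{t,l})_{jj}\,(w_j\cdot h'_l).$$

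The $j$-th column of $Z'$ is $\zeta_jq$, and $|\zeta_jq\cdot h'_l|\le H\omega_j\le\delta\omega_j$. Hence $|v'_{t,j}|\le2\omega_j^t$. Also $|(D_{t,l})_{jj}|\le2\omega_j^{t-1}$. Together with (8) and (17), these bounds give $\|b_t\|\le4K_0\sqrt n\,\omega_j^t$. By (15),

$$\|M_t^{-1}b_t\|_{(t)}\le\frac{16K_0\sqrt n\,\omega_j^t}{\Lambda_{t-1}}\le\frac{16K_0\,\eta\,\omega_j}{\sqrt n}.$$

Lemma 6 and (8) now yield $|w_j\cdot\Delta_t|\le256K_0^2k\sqrt\rho\,\eta\,\omega_j\le\delta\omega_j/3$. Finally,

$$|z_j\cdot h_t|\le|\zeta_j|H+|w_j\cdot h'_t|+|w_j\cdot\Delta_t|\le\delta\omega_j.$$

This is (14). □

### A.2 Proof of Theorem 2

Put $\tau=\nu\sqrt{n/s}$, so that $s\tau^{2k}/d\to x^k$. With probability tending to one, every score is within $2\sqrt{\log d}$ of its mean. By the law of large numbers, the irrelevant features contribute $((2k-1)!!+o(1))d$ to $\Lambda_{2k}$.

If $x>0$, then $\tau$ grows at least as fast as a power of $d$. Every relevant score therefore equals $(1+o(1))\tau\operatorname{sign}(\mu_j)$. Hence

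$$\operatorname{sep}(\zeta^{[k]})=\frac{(1+o(1))\,\nu\sqrt s\,\tau^k}{\sqrt{s\tau^{2k}+(2k-1)!!\,d}}\to\nu\sqrt{\frac{x^k}{x^k+(2k-1)!!}}.$$

If $x=0$, the relevant features contribute at most $s(\tau+2\sqrt{\log d})^{2k}=o(d)$ to $\Lambda_{2k}$. The Cauchy–Schwarz inequality gives $\operatorname{sep}(\zeta^{[k]})\to0$.

In both cases $\rho_k\le4(d+\Lambda_{2k})/d=O(1)$ and $\|\zeta\|_\infty=O((d/s)^{1/(2k)})$. Consequently,

$$\eta_k=O\bigl((s/d)^{(k-1)/(2k)}\bigr)=O(d^{-\beta/4}).$$

Theorem 1(b) applies with $\delta\to0$. Since $\|\mu\|=\nu$ is fixed, (4) shows that $\operatorname{sep}(u^{(k)})-\operatorname{sep}(\zeta^{[k]})\to0$. □

### A.3 Proof of Theorem 3

Let $S$ be the set of relevant features, and put $\lambda=\sqrt{2\log d}$. The assumptions imply

$$r<\tfrac14<1-\beta,\qquad\sqrt r+\sqrt{1-\beta}\le1,\qquad 2\sqrt r-r\le\beta.\tag{18}$$

The Gaussian tail bound gives $d\Pr(|\zeta_1|\ge\lambda)=O(1/\lambda)$. Thus $\|\zeta\|_\infty<\lambda$ with probability tending to one.

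**Step 1. Power sums.**

**Lemma 7.** *Fix $a>0$ and $m\ge0$. For $d^{a+o(1)}$ independent variables $X_j\sim N(m\lambda,1)$ we have, uniformly in $0\le c\le2$,*

$$\sum_j(|X_j|/\lambda)^{c\log d}=d^{\psi(c)+o(1)},\qquad \psi(c)=\sup_{0<x\le m+\sqrt a}g_c(x),$$

*where $g_c(x)=a-(x-m)_+^2+c\log x$.*

*Proof.* Fix a small $\xi>0$. Take the grid $\xi,\xi e^{\xi},\xi e^{2\xi},\dots$ up to its first point above $m+\sqrt a$, choosing $\xi$ so that no grid point equals $m+\sqrt a$.

For a grid point $x$, the number of indices with $|X_j|\ge x\lambda$ is binomial with mean $d^{a-(x-m)_+^2+o(1)}$. With probability tending to one, this count is zero at the last grid point and within a factor of two of its mean at all the others.

Let $g$ be the maximum of $g_c$ over these other points. The sum is at least $d^{g+o(1)}$. Each grid interval contributes at most $d^{g+2\xi+o(1)}$, and the interval $[0,\xi)$ contributes at most $d^{g+\xi^2+o(1)}$. The same comparisons give $g\le\psi(c)\le g+2\xi$. Let $\xi\to0$. □

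For the irrelevant features, $a=1$ and $m=0$, so $\psi(c)=\phi(c/2)$. For the relevant features, $a=1-\beta$ and $m=\sqrt r$. Their supremum is attained at $x_c$ when $c\le1$. By (18),

$$1-\beta-(x-\sqrt r)_+^2\le1-x^2\qquad(0\le x\le1),$$

so the relevant features do not increase the exponent of the total sum. Uniformly in $1\le k\le\log d$, with $c=k/\log d$, we obtain

$$\begin{gathered}
\Lambda_{k-1}=\lambda^{k-1}d^{\phi(c/2)+o(1)},\qquad\Lambda_{2k}=\lambda^{2k}d^{\phi(c)+o(1)},\\
\sum_{j\in S}|\zeta_j|^k=\lambda^kd^{\,1-\beta-(x_c-\sqrt r)^2+c\log x_c+o(1)}.
\end{gathered}\tag{19}$$

**Step 2. Signs.** Only $o(|S|)$ relevant features have $|\zeta_j|<1$. Given $S$ and the absolute values of the scores, a relevant score with $|\zeta_j|\ge1$ is negative with probability at most $e^{-2\tau}$. By Markov's inequality, such negative scores carry at most a fraction $e^{-\tau}$ of $\sum_{j\in S}|\zeta_j|^k$, except with probability $e^{-\tau}$. Since $e^{-\tau}\log d\to0$, we have, uniformly in $k\le\log d$,

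$$\sum_{j\in S}\zeta_j^{[k]}=(1-o(1))\sum_{j\in S}|\zeta_j|^k=(1-o(1))\sum_{j\in S}\omega_j^k.\tag{20}$$

Combining (19) and (20) gives, again uniformly,

$$\operatorname{sep}(\zeta^{[k]})=d^{\Gamma(k/\log d)+o(1)}.\tag{21}$$

**Step 3. Proof of (i).** We have $\rho_k\le\lambda^2$ and, by (19), $\eta_k\le d^{\theta-\phi(c/2)+o(1)}$. If $\phi(c/2)>\theta$, then $\delta$ in Theorem 1(b) is at most a negative power of $d$, so (2) holds. A union bound covers $d$ losses. For $\theta=0$, Theorem 1(a) applies in the same way and covers all losses.

By (3) and (20), $\mu\cdot u^{(k)}/\pi_k=(1+o(1))\,\mu\cdot\zeta^{[k]}$. By (4), the corresponding norms also agree up to a factor $1+o(1)$. Hence (21) holds for $u^{(k)}$.

Direct substitution gives $\Gamma(0)=G-r$. Next, $\phi(c)\ge1-x^2+2c\log x$ for all $x>0$, with equality at $x^2=c$. Taking $x=x_c$ yields

$$\Gamma(c)\le G-\tfrac12(x_c-2\sqrt r)^2.$$

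By (18), $x_c=2\sqrt r$ exactly when $c=4r$. At that point $x_c^2=c$, so $\Gamma(4r)=G$.

**Step 4. Proof of (ii).** Let $f(z)=\operatorname{sign}(z)\min(|z|,\lambda)^k$. On the event $\|\zeta\|_\infty<\lambda$,

$$T_k-\operatorname{sep}(\zeta^{[k]})=\frac{U_k}{\sqrt{n\Lambda_{2k}}},\qquad
U_k=\sum_j\bigl[(\zeta_j-\sqrt n\mu_j)f(\zeta_j)-f'(\zeta_j)\bigr].$$

The summands are independent. Gaussian integration by parts shows that each has mean zero and variance $\mathbb E[f(\zeta_j)^2+f'(\zeta_j)^2]$.

On $[-\lambda,\lambda]$ we have $d^{-\beta}e^{\tau z-\tau^2/2}\le1$ by (18). On this interval the marginal density of $\zeta_1$ is therefore at most twice the standard normal density. With $c=k/\log d$, this gives

$$d\,\mathbb Ef(\zeta_1)^2\le\lambda^{2k}\bigl(4\lambda\,d^{\phi(c)}+o(1)\bigr).$$

Also $f'^2\le k^2(1+f^2)$. Taking $x=1/\lambda$ in the inequality for $\phi$ in Step 3 gives $d\le2\lambda^{2k}d^{\phi(c)}$. Thus $\mathbb EU_k^2\le\lambda^{2k}d^{\phi(c)+o(1)}$, uniformly in $k\le\log d$. Chebyshev's inequality, a union bound, and (19) yield

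$$\max_{k\le\log d}\bigl|T_k-\operatorname{sep}(\zeta^{[k]})\bigr|\le d^{o(1)}.$$

The continuous function $\Gamma$ has its unique maximum $G>0$ at $4r\in(0,1)$. By (21), $\hat k/\log d\to4r$.

It remains to check the condition of Step 3. From $G>0$ and (18),

$$\theta<1+2r-2\beta\le(1-2\sqrt r)^2\le(1-\sqrt{2r})^2\le\phi(2r).$$

The last inequality follows from $\log c\ge2(1-c^{-1/2})$. The index $\hat k$ depends only on $\zeta$, and Theorem 1 is conditional on $\zeta$. Step 3 therefore applies with $k=\hat k$.

**Step 5. Proof of (iii) and (iv).** Let $p_j$ be the posterior probability that $j\in S$, given the training set. For large $d$,

$$p_j\le2d^{-\beta}e^{\tau\zeta_j-\tau^2/2}.$$

Any nonzero $u$ computed from the training set satisfies

$$\mathbb E\bigl[\,|\operatorname{sep}(u)|\ \big|\ \text{training set}\,\bigr]\le\frac\tau{\sqrt n}\sum_jp_j\frac{|u_j|}{\|u\|}.\tag{22}$$

Moreover,

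$$\mathbb Ep_j^2=d^{-\beta}\,\mathbb E[p_j\mid j\in S]\le2d^{-2\beta}e^{\tau^2}=2d^{2r-2\beta}.$$

The Cauchy–Schwarz inequality gives $\mathbb E|\operatorname{sep}(u)|\le d^{G+o(1)}$. Markov's inequality proves (iii).

Almost surely, every 1-norm SVM solution $u$, for every loss, has at most $n$ nonzero entries. Indeed, $u$ has the smallest 1-norm among the vectors with the same value of $Zu$. Linear programming duality gives an $\alpha$ with $\operatorname{sign}(u_j)\,z_j\cdot\alpha=1$ on the support of $u$. Almost surely, no $n+1$ distinct columns lie on a common affine hyperplane under any choice of signs.

On the event $\|\zeta\|_\infty<\lambda$, the right side of (22) is consequently at most

$$\tau\max_jp_j\le2\tau\,d^{-\beta+2\sqrt r-r}.$$

This tends to zero when $r<r_1(\beta)$, which proves (iv). □

### A.4 Proof of Theorem 4

We keep the notation $S$, $\lambda$, $Z$, and $W$. Put $x_*=\sqrt r+\sqrt{1-\beta}>1$ and $R=\sqrt n/(x_*\lambda)$. We show that a solution $u$ has $\mu\cdot u$ bounded away from zero, and that $\|u\|\to0$.

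**Step 1. The 1-norm of the solution.** Fix $0<\xi<\min(x_*-1,\sqrt{1-\beta})$, and let $J=\{j:\zeta_j\ge(x_*-\xi)\lambda\}$. Gaussian tails and binomial concentration show that, with probability tending to one:

- $J\subseteq S$ and $|J|=d^{a+o(1)}$, where $a=1-\beta-(\sqrt{1-\beta}-\xi)^2\in(0,2\xi)$;
- $|\zeta_j|\le(x_*-\xi)\lambda$ for $j\notin J$;
- $\|\zeta\|_\infty\le(x_*+o(1))\lambda$.

Let $v$ equal $1/|J|$ on $J$ and zero elsewhere. Since $W$ is independent of $J$, the norm $\|Wv\|$ is of order at most $\sqrt{n/|J|}=o(n^{-1/2})$. Every margin $(Zv)_i$ is therefore at least $(x_*-\xi-o(1))\lambda/\sqrt n$. A multiple of $v$ is feasible. As $\xi$ is arbitrary, $\|u\|_1\le(1+o(1))R$.

**Step 2. The signal.** Averaging the margin constraints gives

$$\sqrt n\le\zeta\cdot u\le\|\zeta\|_\infty\|u\|_1\le(1+o(1))\sqrt n.\tag{23}$$

Fix $\xi$ again. Write $u=u^++u^-$, where $u^+$ keeps the positive coordinates in $J$. Then

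$$\sqrt n\le\zeta\cdot u\le(x_*+o(1))\lambda\|u\|_1-\xi\lambda\|u^-\|_1.$$

Hence $\|u^-\|_1=o(R)$ and $\|u^+\|_1=(1+o(1))R$. It follows that

$$\mu\cdot u\ge\frac\tau{\sqrt n}\bigl(\|u^+\|_1-\|u^-\|_1\bigr)=\frac{\sqrt r}{x_*}-o(1).$$

**Step 3. The noise.** Let $n'=\lfloor n/2\rfloor$. For $i\le n'$, let $g_i$ be the difference between rows $2i$ and $2i-1$ of $Z$, divided by $\sqrt2$. These vectors are independent $N(0,I)$ variables, and they are independent of $J$. All margins are at least one, and by (23) their average is $1+o(1)$. Thus

$$\frac1{n'}\sum_{i\le n'}|g_i\cdot u|\le\frac1{n'}\sum_{i\le n}\bigl((Zu)_i-1\bigr)=o(1).\tag{24}$$

With probability tending to one, $u$ belongs to

$$V=\{v:\|v_J\|_1\le2R,\ \|v_{J^c}\|_1\le\xi R\}.$$

Condition on $J$, and let $\bar g\sim N(0,I/n')$. The symmetrization and contraction inequalities [14] give

$$\mathbb E\sup_{v\in V}\Bigl|\frac1{n'}\sum_i|g_i\cdot v|-\sqrt{2/\pi}\,\|v\|\Bigr|\le4\,\mathbb E\sup_{v\in V}|\bar g\cdot v|.$$

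The right side is at most an absolute constant times

$$\frac R{\sqrt n}\Bigl(\sqrt{\log(2|J|)}+\xi\sqrt{\log d}\Bigr)=O(\sqrt\xi).$$

By (24) and Markov's inequality, $\Pr(\|u\|>\xi^{1/4})\le O(\xi^{1/4})+o(1)$. Since $\xi$ is arbitrary, $\|u\|\to0$. Together with Step 2, this gives $\operatorname{sep}(u)\to\infty$. □
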